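# Instance Dependent Noise for Local Information Privacy: Tight Bounds for Unimodal Mechanisms and an Exponential Gain for Smooth Priors

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we study how much is gained under $\epsilon$-local information privacy when the scale of the added noise may depend on the input. The data is a bounded scalar with a known prior, the cost is the mean squared error, and $\epsilon\ge1$. For every prior, we determine the least error of unimodal noise up to a factor depending only on the normalized variance of the prior. The answer is expressed through the Wasserstein distance from the prior to distributions of bounded density, and it is attained by rescaling a single symmetric noise. For priors with bounded density, the error has order $e^{-\epsilon}$, which is optimal among all mechanisms. If the density is supported on an interval and is twice continuously differentiable on the real line, then every instance independent additive noise has error $\Omega(e^{-2\epsilon/3})$, and an exponential gap remains after any post-processing. We also give a prior for which the best rescaled noise of any shape has error of order exactly $e^{-4\epsilon/5}$.**

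## I. Introduction

Local differential privacy (LDP) protects a user who perturbs a value before sending it to an untrusted curator. The standard method adds Laplacian noise [1], whose variance has order $\epsilon^{-2}$. The staircase noise of Geng and Viswanath [2] improves this to $e^{-2\epsilon/3}$ for large $\epsilon$. They also show, under a technical condition, that input dependent noise does not reduce the worst-case cost for queries ranging over the whole real line.

Information privacy [3] and its local version (LIP) [4] are context-aware notions: they bound the ratio of the posterior to a known prior. Randomized response, sampling and additive noise mechanisms for LIP were developed in [4]–[6]. The closest work to this paper is that of Seif, Tandon and Li [7], who calibrate a bounded Laplacian mechanism to the smallest prior probability $P_{\min}$. Their mechanism uses one scale $b$ for all inputs, and they leave open the design of an *instance dependent* scale $b(x)$. We know of no earlier matching upper and lower bounds for such mechanisms.

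**Contributions:** All results concern the mean squared error (MSE) of bounded scalar data with a known prior, for $\epsilon\ge1$.

1) On a fixed finite alphabet, an instance dependent scale improves the bounded Laplacian mechanism by a factor of at most $4+o(1)$ as $\epsilon\to\infty$.

2) For every prior, we prove a lower bound for all unimodal mechanisms. We match it, up to a factor depending only on the normalized variance, with an unbiased mechanism $Y=X+b(X)N$. For bounded densities its error is $\Theta(e^{-\epsilon})$.

3) For densities that are supported on an interval and are $C^2$ on $\mathbb R$, instance independent additive noise cannot beat the order of the context-free staircase mechanism. Instance dependence therefore gains a factor $\Theta(e^{\epsilon/3})$, the largest order possible for a fixed prior.

4) For a prior with two atoms and a uniform part, the best mechanism $Y=X+b(X)N$ has error $\Theta(e^{-4\epsilon/5})$, whereas unrestricted mechanisms attain $\Theta(e^{-\epsilon})$.

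Our construction borrows several ideas. Data dependent scales with heavy-tailed noise come from smooth sensitivity [8]. Our tail is a logarithmic version of the staircase in [2]. The scale is chosen by a Whitney-type argument [9], followed by a grouping step similar to spatial cloaking [10].

## II. Privacy Definitions and Properties

A user holds $X\sim P$ and releases a real number $Y$. The support $\mathcal D$ of $P$ is bounded and has at least two points, and it need not be finite. We normalize $\min\mathcal D=0$ and $\max\mathcal D=1$. For sensitivity $\Delta X$, all errors are multiplied by $(\Delta X)^2$. We write
$$a=e^{-\epsilon},\qquad \sigma^2=\operatorname{Var}(X),\qquad \mathrm{MSE}=\mathbb E[(Y-X)^2].$$
The symbol $\asymp$ denotes equality up to factors that may depend on $P$ but not on $\epsilon\ge1$.

### A. Privacy notion

**Definition 1:** ($\epsilon$-LIP [4]). A mechanism satisfies $\epsilon$-LIP if, for all $x\in\mathcal D$ and all Borel sets $\mathcal S$,
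$$a\Pr(Y\in \mathcal S)\le \Pr(Y\in \mathcal S\mid X=x)\le a^{-1}\Pr(Y\in \mathcal S).\tag{1}$$

Under $\epsilon$-LDP, any two conditional laws of $Y$ are within a factor $e^\epsilon$ of each other. Averaging over one input shows that this implies (1).

### B. Classes of mechanisms

**Definition 2:** Let $N$ be independent of $X$, with an arbitrary law. A mechanism is

- *instance independent* if $Y=X+N$;
- *instance dependent* if $Y=X+b(X)N$ for a measurable $b>0$;
- *unimodal* if each conditional law has a density $f(y|x)$ that is nondecreasing for $y\le x$ and nonincreasing for $y\ge x$.

We denote the infimum of the MSE under $\epsilon$-LIP in these classes by $D_{\rm ind}$, $D_{\rm dep}$ and $D_{\rm uni}$, and the infimum over all mechanisms by $D_{\rm all}$.

**Remark 1:** A unimodal mechanism may use a different noise shape for each input. The class contains the Laplacian and staircase mechanisms with arbitrary scales $b(x)$, and their truncations to an interval containing $\mathcal D$.

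**Proposition 1:** There is an absolute constant $C$ such that, for all $P$ and $\epsilon\ge1$,
$$\sigma^2a\le D_{\rm all}\le D_{\rm dep}\le D_{\rm ind}\le Ca^{2/3}.\tag{2}$$

*Proof:* Let $Y'$ have the law of $Y$ and be independent of $X$. By (1), $\mathrm{MSE}\ge a\,\mathbb E[(Y'-X)^2]\ge a\sigma^2$. For the last inequality, the staircase noise satisfies $\epsilon$-LDP and has second moment $\Theta(a^{2/3})$ as $\epsilon\to\infty$ [2]. Laplacian noise covers bounded $\epsilon\ge1$. ■

## III. Preliminaries on Instance Dependent Mechanisms

We first consider the mechanism of [7] with a scale $b(x)=1/\lambda_x$:
$$f(y|x)=\frac{e^{-\lambda_x|y-x|}}{Z_x},\qquad y\in[0,1],\tag{3}$$
where $Z_x$ is the normalizing constant. Let $R(x)=\max(x,1-x)\in[\frac12,1]$.

**Proposition 2:** Fix a prior on a finite alphabet. As $\epsilon\to\infty$, the least MSE of (3) under $\epsilon$-LIP is $(2+o(1))\,\mathbb E[R(X)^2]/\epsilon^2$.

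*Proof:* The conditional MSE at $x$ is nonincreasing in $\lambda_x$, and it is asymptotic to $2/\lambda_x^2$ as $\lambda_x\to\infty$. Let $x'\in\{0,1\}$ be at distance $R(x)$ from $x$. We have $Z_x\ge(1-e^{-\lambda_xR(x)})/\lambda_x$ and $Z_{x'}\le1$. The densities are continuous, so (1) gives
$$\frac{\lambda_x}{e^{\lambda_xR(x)}-1}\ge f(x'|x)\ge aP_{\min}f(x'|x')\ge aP_{\min}.$$
Hence $\lambda_x\le(1+o(1))\epsilon/R(x)$.

Conversely, take $\lambda_x=\mu/R(x)$ with $\mu=\epsilon-\log8\ge\log2$. All densities then lie between $\mu e^{-\mu}/2$ and $4\mu$, so the mechanism satisfies $\epsilon$-LDP. ■

The mechanism of [7] has error $(2+o(1))/\epsilon^2$, so the gain is at most $4+o(1)$. A larger gain requires a different shape, which we now define.

**Definition 3:** (Core-and-tail noise). For $B\ge1$, let $\eta=1/(32B^2)$, and set
$$\kappa(z)=\tfrac32(1-|z|)_+^2,\qquad t(z)=\frac{\eta^{1+n(z)}}{1+|z|},\qquad n(z)=\lfloor\log_{4B}(1+|z|)\rfloor .$$
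The noise $N_B$ has density $(1-\theta)\kappa+t$, where $\theta=\int t$.

Since $\theta=2\eta\log(4B)/(1-\eta)\le\frac12$, this is a symmetric unimodal density. The next lemma shows that its tail hides both the location and the scale.

**Lemma 1:** We have $\mathbb E[N_B^2]\le2$. Moreover, let $t_{x,b}(y)=b^{-1}t((y-x)/b)$. For $x,x'\in[0,1]$ and $b,b'\in[1/B,1]$,
$$t_{x,b}\ge\frac\eta3\ \text{ on }[-1,2],\qquad t_{x,b}\le\frac3\eta\,t_{x',b'}\ \text{ on }\mathbb R.\tag{4}$$

*Proof:* We have $\int z^2\kappa=\frac1{10}$ and $\int z^2t\le\sum_{n\ge0}(16B^2\eta)^{n+1}=1$. Next,
$$t_{x,b}(y)=\frac{\eta^{1+n}}{b+|y-x|},\qquad n=\Big\lfloor\log_{4B}\frac{b+|y-x|}{b}\Big\rfloor .$$
If $y\in[-1,2]$, the argument of the logarithm is at most $3B$. Thus $n=0$ and $\eta/3\le t_{x,b}(y)\le\eta B$, which gives both claims on this interval.

Otherwise $|y-x|,|y-x'|\ge1$, so $b+|y-x|$ and $b'+|y-x'|$ are within a factor $3$ of each other. The two arguments of the logarithm are then within a factor $3B<4B$. Hence the two values of $n$ differ by at most one. ■

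## IV. Main Results and Discussions

Let $W_2^2(P,Q)$ be the least value of $\mathbb E[(X-X')^2]$ over couplings of $X\sim P$ and $X'\sim Q$. Our main result is stated in terms of
$$\Phi_\epsilon(P)=\inf_Q\Big\{W_2^2(P,Q)+e^{-\epsilon}\|q\|_\infty\Big\},\tag{5}$$
where $Q$ ranges over distributions on $\mathbb R$ with a density $q$. The first term is the cost of spreading the prior. The second is the cost of letting every input reach the highest peak of the output density. The three theorems below are proved in the Appendix.

**Theorem 1:** There is an absolute constant $C$ such that, for every prior $P$ and every $\epsilon\ge1$,
$$\frac{\sigma^3}{4}\,\Phi_\epsilon(P)\le D_{\rm uni}\le C\,\Phi_\epsilon(P).\tag{6}$$
The upper bound is attained by an $\epsilon$-LIP mechanism $Y=X+b(X)N$ in which $N$ is symmetric and unimodal.

**Corollary 1:**

1) If $P$ has a density bounded by $M$, then $\sigma^2e^{-\epsilon}\le D_{\rm all}\le D_{\rm dep}\le CMe^{-\epsilon}$.

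2) If $P$ has density $\alpha x^{\alpha-1}$ on $(0,1]$ with $0<\alpha\le1$, then $D_{\rm uni}\asymp e^{-(2+\alpha)\epsilon/3}$.

3) If $\mathcal D$ is finite, then for all sufficiently large $\epsilon$,
$$\Phi_\epsilon(P)=\tfrac32\Big(\tfrac16\sum_xP(x)^3\Big)^{1/3}e^{-2\epsilon/3}.$$

*Proof:* For 1), take $Q=P$ and use (2).

For 2), let $s=a^{1/3}$. Flattening $P$ on $[0,s]$ gives $\Phi_\epsilon\le2s^{2+\alpha}$. For any $Q$, either $Q([-s,2s])\ge s^\alpha/2$, or every coupling moves mass $s^\alpha/2$ by at least $s$. Hence $\Phi_\epsilon\ge s^{2+\alpha}/6$.

For 3), spreading an atom under the constraint $q\le h$ costs at least $P(x)^3/(12h^2)$. For large $h$, disjoint centered intervals attain all these bounds. It remains to minimize over $h$. ■

**Remark 2:** (Role of the prior). The quantity $P_{\min}$ does not enter (6). By the triangle inequality, $\sqrt{\Phi_\epsilon}$ is $1$-Lipschitz in $W_2$, so a sufficiently rare additional symbol in $[0,1]$ hardly changes it. The suggestion in [7] is to add less noise to more probable inputs. Our construction enlarges the scale both where the prior is very sparse and where it is highly concentrated. We have not optimized $C$, and the value given by the proof is large.

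We next show that part 1) of Corollary 1 fails for instance independent noise of any shape.

**Theorem 2:** Let $P$ have support $[0,1]$ and density $p$, extended by zero to $\mathbb R$. Suppose that $p$ has a Lipschitz derivative of order $k-1$ on $\mathbb R$ for some integer $k\ge2$. Then
$$D_{\rm ind}\asymp e^{-2\epsilon/3},\qquad D_{\rm dep}\asymp D_{\rm all}\asymp e^{-\epsilon}.\tag{7}$$
Moreover, there is $c=c(p,k)>0$ such that, for all $\epsilon\ge1$, every $\epsilon$-LIP mechanism $Y=X+N$ and every measurable estimator $\varphi$ satisfy
$$\mathbb E[(\varphi(Y)-X)^2]\ge c\exp\Big(-\frac{2k+2}{3k+1}\,\epsilon\Big).\tag{8}$$

**Remark 3:** (Comparison of utility). The density $30x^2(1-x)^2$ satisfies the hypothesis with $k=2$. By Proposition 1, the gain $e^{\epsilon/3}$ in (7) has the largest order possible for a fixed prior. The coefficient of $\epsilon$ in (8) is at most $6/7$, so post-processing cannot close the gap. If $p$ is infinitely differentiable on $\mathbb R$, the best error after post-processing is still $e^{-(2/3+o(1))\epsilon}$.

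Our last result shows that the lower bound in Theorem 1 needs unimodality. It also shows that rescaling one noise does not always attain the order of $D_{\rm all}$.

**Theorem 3:** For $P=\frac14\delta_0+\frac14\delta_1+\frac12\mathrm{Unif}[0,1]$,
$$D_{\rm ind}\asymp D_{\rm uni}\asymp e^{-2\epsilon/3},\qquad D_{\rm dep}\asymp e^{-4\epsilon/5},\qquad D_{\rm all}\asymp e^{-\epsilon}.$$

**Remark 4:** At accuracy $w$, every input must send mass of order $a$ to within $w$ of both atoms. With a fixed scale, the noise needs about $1/w$ secondary peaks to do so. With a free scale, each *pair* of peaks can serve a different range of inputs, so about $w^{-1/2}$ peaks suffice. Balancing $w^2$ against $aw^{-1/2}$ gives the exponent $4/5$.

## V. Conclusion

We studied the instance dependent mechanisms proposed in [7]. For the bounded Laplacian shape on a finite alphabet, their asymptotic gain is at most four. With a suitable shape, they attain the optimal order $e^{-\epsilon}$ for every bounded density, and for the smooth priors of Theorem 2 they are exponentially better than any instance independent additive noise. Two questions remain open. The first is to characterize $D_{\rm dep}$ for every prior. Its worst-case exponent lies between $2/3$ and $4/5$ by Proposition 1 and Theorem 3. The second is to find good constants for moderate $\epsilon$.

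## Appendix

Throughout, $g$ denotes the density of $Y$, and $|\cdot|$ applied to a set denotes Lebesgue measure.

### A. Proof of Theorem 1

**Lower bound.** Consider a unimodal $\epsilon$-LIP mechanism with error $D$, and let $h<\|g\|_\infty$. Choose $y_0$ such that every neighborhood of $y_0$ meets $\{g>h\}$ in positive measure. By (1), for each $x\in\mathcal D$ there are points $y$ arbitrarily close to $y_0$ with $f(y|x)\ge ah$. Unimodality gives $f(\cdot|x)\ge ah$ strictly between $x$ and $y_0$. Hence
$$D\ge\frac{ah}{3}\,\mathbb E|X-y_0|^3\ge\frac{ah\sigma^3}{3}.$$
Let $h\uparrow\|g\|_\infty$, and take $Q$ in (5) to be the law of $Y$. This gives $\Phi_\epsilon(P)\le D+3D/\sigma^3\le4D/\sigma^3$.

**Upper bound.** Fix $Q$ for which the objective in (5) is finite. Put $W=W_2(P,Q)$ and $h=\max(\|q\|_\infty,1)$. If $W\le1$, then $Q([-2,3])\ge\frac34$, so $\|q\|_\infty\ge\frac3{20}$. If $W>1$, then $a\le W^2$. In both cases $ah\le7(W^2+a\|q\|_\infty)$. It therefore suffices to attain $\mathrm{MSE}=O(W^2+ah)$ with an absolute constant.

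If $5000\,ah>\frac1{32}$, Laplacian noise of scale $1/\epsilon$ suffices, since its error is at most $2$. Otherwise, choose $B=4^J$ with an integer $J\ge0$ such that $\eta=1/(32B^2)$ satisfies
$$5000\,ah\le\eta<80000\,ah.\tag{9}$$
We use the noise $N_B$ and construct $b:[0,1]\to\{w_0,\dots,w_J\}$, where $w_j=4^{-j}$.

*Step 1: The region where the prior is concentrated.* Let $\Omega$ be the union of all bounded open intervals $I$ with $P(I)>12h|I|$, and let $d(x)=\operatorname{dist}(x,\Omega^c)$. Since $\Omega\subseteq(-\frac1{12},\frac{13}{12})$, we have $d\le1$. By slightly enlarging $I$, we see that
$$P(I)\le12h|I|\quad\text{for every closed interval $I$ that meets }\Omega^c.\tag{10}$$

Let $V$ be a component of $\Omega$. Any compact subinterval of $V$ is covered by finitely many of the defining intervals, all contained in $V$. A minimal such cover contains each point at most twice. Hence $P(V)\ge6h|V|$.

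The interval concentric with $V$ of length $3|V|$ has $Q$-mass at most $3h|V|\le P(V)/2$. Every coupling thus moves at least half the mass of $V$ by at least $|V|$. Since $d\le|V|/2$ on $V$,
$$W^2\ge\tfrac12\sum_VP(V)|V|^2\ge2\,\mathbb E[d(X)^2].\tag{11}$$

Let $r(x)$ be the smallest of $w_0,\dots,w_J$ that is at least $d(x)/8$. Then either $r(x)=w_J$ or $r(x)<d(x)/2$.

*Step 2: Grouping.* For $j=J,J-1,\dots,1$, partition $[0,1]$ into $8^j$ cells of length $w_j^{3/2}$. In each cell, consider the points $x$ with $r(x)\le w_j$ that have no scale yet. If they have $P$-mass at least $2a$, call them a *group* and give them the scale $b(x)=w_j$. Otherwise, put them in a residual set $U_j$ and leave them without a scale. At the end, give all remaining points the scale $w_0=1$.

The set $U_j$ has mass less than $2a$ in each cell of level $j$. Every $x$ either has $b(x)=r(x)$, or lies in some $U_j$ and has $b(x)=w_{j-1}$. By (11),
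$$\mathbb E[b(X)^2]\le w_J^2+\tfrac14\mathbb E[d(X)^2]+\sum_{j\ge1}2a\,8^j\,16^{1-j}\le32\eta+\tfrac18W^2+32a.$$
Lemma 1 and (9) now give $\mathrm{MSE}=\mathbb E[b(X)^2]\,\mathbb E[N_B^2]=O(W^2+ah)$. It remains to check (1).

*Step 3: Bounding the averaged core.* Write
$$\kappa_x(y)=\frac1{b(x)}\,\kappa\Big(\frac{y-x}{b(x)}\Big),\qquad t_x=t_{x,b(x)},$$
and let $\bar\kappa$ and $\bar t$ be their averages over $x\sim P$. Then
$$f(\cdot|x)=(1-\theta)\kappa_x+t_x,\qquad g=(1-\theta)\bar\kappa+\bar t .$$
Every $\kappa_x$ vanishes outside $[-1,2]$, and
$$\bar\kappa(y)\le\frac32\int\frac{\mathbf 1\{|y-x|<b(x)\}}{b(x)}\,dP(x).$$
We split the points that contribute to this integral into three classes.

- Suppose $b(x)=r(x)=w_J$. Then $d(x)\le8w_J$. If any such point contributes, then $[y-9w_J,y+9w_J]$ meets $\Omega^c$. By (10), this class contributes at most $216h$.
- Suppose $b(x)=r(x)>w_J$. Then $|y-x|<d(x)/2$, so $|y-x|<d(y)<\frac32d(x)\le12b(x)$. Applying (10) to $[y-d(y),y+d(y)]$, this class contributes at most $288h$.
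- Suppose $x\in U_j$ and $b(x)=w_{j-1}$. The interval $(y-w_{j-1},y+w_{j-1})$ meets at most $9\cdot2^j$ cells of level $j$. Summing over $j$ and using (9), this class contributes at most $\sum_{j=1}^J\frac92a\,8^j\le6aB^2\le h$.

Together these give
$$\bar\kappa\le800h\,\mathbf 1_{[-1,2]}.\tag{12}$$

*Step 4: The lower inequality in (1).* By (4), (9) and (12), we have $t_x\ge2a\bar\kappa$ and $t_x\ge\frac\eta3\bar t\ge2a\bar t$. Therefore
$$f(\cdot|x)\ge t_x\ge a(\bar\kappa+\bar t)\ge ag.$$

*Step 5: The upper inequality in (1).* Since $\sqrt\kappa$ is $\sqrt{3/2}$-Lipschitz,
$$\kappa(z)\le2\kappa(z')+3(z-z')^2.$$
If $x$ and $x'$ lie in a group of scale $w$, then $|x-x'|\le w^{3/2}$, and so $\kappa_x\le2\kappa_{x'}+3$. Averaging over $x'$ in the group, whose mass is at least $2a$, yields
$$\kappa_x\le\bar\kappa/a+3\cdot\mathbf 1_{[-1,2]}.$$
This also holds when $b(x)=1$, because then $\kappa_x\le\frac32$. By (4) and (9), both $3\cdot\mathbf 1_{[-1,2]}$ and $t_x$ are at most $\bar t/(2a)$. Hence $f(\cdot|x)\le g/a$. ■

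### B. Proof of Theorem 2

Let $L$ be the Lipschitz constant of $p'$. Both $p$ and $p'$ vanish at $0$ and $1$. Also $p(x+v)+p(x-v)\le2p(x)+Lv^2$ and $p\ge0$. Thus, for all real $x$ and $v$,
$$p(x)\le\tfrac L2\min\{x^2,(1-x)^2\},\qquad p(x+v)\le2p(x)+Lv^2.\tag{13}$$

Let $Y=X+N$ satisfy (1), and let $\nu$ be the law of $N$. The density $g(y)=\mathbb E[p(y-N)]$ is continuous. By (1), $\nu$ has a density $f$, and for each $x\in[0,1]$ we have $af(z)\le g(z+x)$ for almost every $z$. Using rational $x$ and continuity, almost every $z$ satisfies
$$af(z)\le g(y)\quad\text{for all }y\in[z,z+1].\tag{14}$$

**Proof of (7).** Let $D=\mathbb E[N^2]<\infty$. For almost every $z$ with $|z|\le2\sqrt D$, (13) and (14) give
$$af(z)\le\tfrac L2\,\mathbb E[(z-N)^2]\le\tfrac92LD.$$
This range has $\nu$-mass at least $\frac34$. Integrating, we get $\frac34a\le18LD^{3/2}$, that is, $D\ge(a/(24L))^{2/3}$. The other bounds in (7) follow from Proposition 1 and Corollary 1.

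**Proof of (8).** Now let $D=\mathbb E[(\varphi(Y)-X)^2]<\infty$. The release $\varphi(Y)$ also satisfies (1), so $D\ge a\sigma^2$, and we may assume that $\epsilon$ is large. Set
$$s=4\sqrt D,\qquad \tau=\frac{a}{24s}.$$
Then $\tau<1$ for large $\epsilon$. If $24LD>\tau$, then $D\ge ca^{2/3}$, which implies (8). We therefore assume $24LD\le\tau$.

*Step 1: An interval of low prior density.* Let $x_\tau$ be the first point at which $p=\tau$. Fix $x\le x_\tau$. On $[x-\tau^{1/k},x]$ we have $0\le p\le\tau$, so the Taylor polynomial of $p$ at $x$ of degree $k-1$ is $O(\tau)$ there. Rescaling this interval and using the equivalence of norms on polynomials of degree $k-1$, we get $|p'(x)|=O(\tau^{1-1/k})$.

Hence there is an interval $\Theta$ of length $\ell=c_1\tau^{1/k}$, with $c_1=c_1(p,k)>0$, on which $\tau/2\le p\le\tau$. Outside $[s,1-s]$, (13) gives $p\le8LD\le\tau/3$. Thus $\Theta\subseteq[s,1-s]$.

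*Step 2: The noise forms clusters.* Put
$$\psi(y)=y-\varphi(y),\qquad \rho(z)=\mathbb E[(\psi(z+X)-z)^2].$$
Since $\psi(Y)-N=X-\varphi(Y)$, we have $\mathbb E[\rho(N)]=D$. Choose $d_0=d_0(p)>0$ such that $\int\min\{p(y),p(y-v)\}\,dy\ge\frac12$ whenever $|v|\le d_0$. Following Le Cam's two-point method, integrate the inequality $(\psi(y)-z)^2+(\psi(y)-z')^2\ge\frac12(z-z')^2$ against $\min\{p(y-z),p(y-z')\}$. This gives
$$(z-z')^2\le4\big(\rho(z)+\rho(z')\big)\quad\text{if }|z-z'|\le d_0.\tag{15}$$

Call $z$ *good* if $\rho(z)\le2D$. The good points have $\nu$-mass at least $\frac12$. Let $\{z_i\}$ be a maximal family of good points at mutual distances greater than $d_0$. By maximality and (15), the intervals $I_i=[z_i-s,z_i+s]$ cover all good points. Therefore $\sum_i\nu(I_i)\ge\frac12$.

*Step 3: Distant noise values must supply the output density.* Let $y\in z_i+\Theta$. Then $y-I_i\subseteq[0,1]$, so (14) gives $g(y)\ge a\nu(I_i)/(2s)$. By (13) and (15), the contribution to $g(y)$ from noise values within $d_0$ of $z_i$ is at most
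$$n_i=\int_{|z-z_i|\le d_0}\big(2\tau+4L\rho(z)+8LD\big)\,d\nu(z).$$
Each $z$ is within $d_0$ of at most two of the $z_i$, so $\sum_in_i\le4\tau+24LD\le5\tau$. On the other hand, $\sum_ia\nu(I_i)/(2s)\ge6\tau$. Setting $m_i=\big(a\nu(I_i)/(2s)-n_i\big)_+$, we obtain
$$\int_{|z-z_i|>d_0}p(y-z)\,d\nu(z)\ge m_i\ \ \text{for }y\in z_i+\Theta,\qquad \sum_im_i\ge\tau.\tag{16}$$

*Step 4: The estimator must err.* The sets
$$A_i=\{y\in z_i+\Theta:\ |\psi(y)-z_i|\le d_0/2\}$$
are disjoint. If $|A_i|<\ell/2$ for some $i$, then
$$2D\ge\rho(z_i)\ge\frac\tau2\cdot\frac\ell2\cdot\frac{d_0^2}4 .$$
Otherwise, by (16), the disjoint events $\{Y\in A_i,\ |N-z_i|>d_0\}$ have total probability at least $\ell\tau/2$. On each of them $|\psi(Y)-N|\ge d_0/2$.

In both cases $D\ge d_0^2\ell\tau/32$. Hence $D\ge c\,(a/\sqrt D)^{1+1/k}$, which rearranges to (8). ■

### C. Proof of Theorem 3

By (2), it suffices to consider large $\epsilon$.

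**The rates of $D_{\rm all}$ and $D_{\rm uni}$.** Partition $[0,1]$ into $\{0\}$, $\{1\}$ and $\lfloor1/(2a)\rfloor$ equal intervals. Each cell has mass at least $a$. Apply the randomized response of [4], [5]: with probability $1-a$ report the midpoint of the cell of $X$, and otherwise report that of a fresh sample from $P$. The ratios in (1) lie between $a$ and $a+(1-a)/a\le1/a$, and the error is $O(a)$. Thus $D_{\rm all}\asymp a$.

An atom of mass $\frac14$ gives $\Phi_\epsilon\ge\inf_h\{(768h^2)^{-1}+ah\}$. Theorem 1 and the staircase mechanism then give $D_{\rm uni}\asymp a^{2/3}$.

**Lower bounds on $D_{\rm ind}$ and $D_{\rm dep}$.** Let $Y=X+b(X)N$ satisfy (1) with error $D$. Put $w=4\sqrt D$. We may assume $w\le\frac18$. Since $\Pr(|Y-X|>w)\le\frac1{16}$, each of the events $|Y|\le w$ and $|Y-1|\le w$ has probability at least $\frac18$. By (1),
$$\Pr\big(b(x)|N|\in[v-w,v+w]\big)\ge\frac a8\quad\text{for }x\in[\tfrac14,\tfrac34],\ v\in\{x,1-x\}.\tag{17}$$

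If $b\equiv1$, integrating (17) over $x$ with $v=x$ gives $2w\Pr(|N|\ge\frac18)\ge a/16$. Hence $128wD\ge a/16$, and $D_{\rm ind}\asymp a^{2/3}$.

For general $b$, normalize $\mathbb E[N^2]=1$, so that $\mathbb E[b(X)^2]=D$. By Markov's inequality, the set $F=\{x\in[\frac14,\frac34]:b(x)\le w\}$ has $|F|\ge\frac38$. Partition $[1/(8w),\infty)$ into half-open cells of length $16w$ on the logarithmic scale. Call a cell *heavy* if it contains $|N|$ with probability at least $a/16$. Since $\Pr(|N|\ge1/(8w))\le64w^2$, there are at most $1024w^2/a$ heavy cells.

For $x\in F$ and $v\in\{x,1-x\}$, the interval $[v-w,v+w]/b(x)$ lies in $[1/(8w),\infty)$ and has logarithmic length at most $16w$. It meets at most two cells, so by (17) it meets a heavy one. That cell confines $\log(v/b(x))$ to an interval of length $48w$.

The ordered pair of heavy cells obtained from $v=x$ and $v=1-x$ therefore confines $\log\frac{x}{1-x}$ to an interval of length $96w$. This function has derivative at least $4$, so $x$ is confined to an interval of length $24w$. Consequently
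$$\tfrac38\le24w\,(1024w^2/a)^2,$$
which gives $D\ge ca^{4/5}$.

**Upper bound on $D_{\rm dep}$.** Let $n=\lceil a^{-1/5}\rceil$, and now put $w=n^{-2}$. Define
$$H=\{0\}\cup\{\pm e^{-j/n},\ \pm e^{-j/(n+1)}:\ j=0,1,2,\dots\}.$$

*Step 1: The scale.* We choose $b(x)\in[1,e]$ so that $-x/b(x)$ and $(1-x)/b(x)$ are both within $w$ of $H$. The choice follows the principle of a vernier scale. Set $b(0)=b(1)=1$.

For $0<x<1$, there are $n$ values $\beta_i=\beta_0+i/n$ in $[0,1)$ with $n(\beta_i-\log x)\in\mathbb Z$. For each of them, $-xe^{-\beta_i}\in H$. The $n$ positive numbers $(n+1)(\beta_i-\log(1-x))$ are equally spaced modulo one. One of them is therefore within $1/(2n)$ of an integer $j\ge0$. For the first such $i$, set $b(x)=e^{\beta_i}$. Then
$$\big|(1-x)/b(x)-e^{-j/(n+1)}\big|\le\frac1{2n(n+1)}\le w.$$

*Step 2: The noise.* Let $E$ be the set of points within $3w$ of $H$, and let $u(z)=(1+|z|)^{-4}$. For an absolute constant $K$ chosen below, give $N$ the density
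$$\frac{1-\theta}{2w}\mathbf 1_{[-w,w]}+Ka\Big(\frac{\mathbf 1_E}{w}+u\Big),\tag{18}$$
where $\theta$ is the mass of the second term. Since $a/w\to0$, for large $\epsilon$ we have $w\le\frac14$, $Ka/w\le1$ and $\theta\le\frac12$. Also $\sum_{z\in H}z^2=O(n)$, so $\int_Ez^2\,dz=O(w^3+wn)$. Hence
$$\mathrm{MSE}\le e^2\,\mathbb E[N^2]=O(w^2+an)=O(a^{4/5}).$$

*Step 3: Privacy.* Write $f(\cdot|x)=\gamma_x+\xi_x$ according to the two terms of (18), and let $T=[-w,w]\cup[1-w,1+w]$. By Step 1, $(y-x)/b(x)\in E$ for all $y\in T$. Moreover, $E\subseteq[-2,2]$, and $u((y-x)/b(x))$ is within absolute constant factors of $u(y)$. Thus there are absolute constants $c_2,C_2,C_3>0$, independent of $K$, such that
$$\frac{Ka}{ew}\mathbf 1_T+c_2Ka\,u\le\xi_x\le C_2u,\qquad g\le\frac{\mathbf 1_T}{w}+C_3u.\tag{19}$$
For the last bound, the atoms contribute at most $\mathbf 1_T/w$ to the average of $\gamma_x$, and the uniform part contributes at most $\frac e2\mathbf 1_{[-1,2]}$.

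Take $K=\max\{4,\,C_3/c_2,\,2C_2/c_2\}$. Then (19) gives $f(\cdot|x)\ge ag$. Averaging the lower bound in (19) gives $g\ge c_2Ka\,u$, and hence $\xi_x\le g/(2a)$.

Finally, $\gamma_x\le\frac1{2w}\mathbf 1_{[-3w,1+3w]}$, so it suffices to show that $g\ge a/w$ on $[-3w,1+3w]$. Within $3w$ of $0$ or $1$, the atom there gives $g\ge Ka/(4w)\ge a/w$, because $[-3w,3w]\subseteq E$. For $y\in[w,1-w]$, the uniform inputs within $w$ of $y$ give $g(y)\ge1/(4e)$, which exceeds $a/w$ for large $\epsilon$. Therefore $\gamma_x\le g/(2a)$ and $f(\cdot|x)\le g/a$. ■
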